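\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate{label=\textup{(\alph*)}}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence rates for ensemble-based optimal control
without metric entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent\textbf{Abstract.}
Melnikov and Milz proved mean convergence rates for the optimal values and
critical points of sample average approximations to control-affine optimal
control problems. Their setting has bounded controls and trajectories,
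uniformly Lipschitz data with uniformly Lipschitz derivatives, and a strongly
convex regularizer. We give an elementary proof of both rates under the same
hypotheses, with constants that are no larger. Covering numbers, chaining, and
exponential moments are replaced by a short comparison with a random linear
functional and by second moment computations. The resulting bounds stay bounded
as the strong convexity parameter tends to zero.

\medskip
\noindent\textbf{AMS subject classifications.} 90C15, 90C30, 49K45
}

\section{Introduction}
\label{sec:introduction}

This note concerns the risk-neutral control problem
\begin{align}
\label{eq:problem}
v^*\coloneqq\inf_{u\in L^2(0,1;\R^m)} g(u)+\psi(u),
\qquad g(u)\coloneqq\E[T(u,\xi)],
\end{align}
with integrand $T(u,\xi)\coloneqq F(x^u(1,\xi),\xi)$. The state
$x=x^u(\cdot,\xi)$ is determined by
\begin{align}
\label{eq:ode}
\dot x(t)=f_0(x(t),\xi)+f_1(x(t),\xi)u(t)
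\quad\text{for a.e. } t\in(0,1),\qquad x(0)=x_0(\xi).
\end{align}
The random parameter $\xi$ takes values in a complete separable metric space
$\Xi$, and $x_0\colon\Xi\to\R^n$ is measurable. The Carath\'eodory mappings
$F$, $f_0$, and $f_1$ on $\R^n\times\Xi$ take values in $[0,\infty)$, $\R^n$,
and $\R^{n\times m}$. The regularizer $\psi$ is proper and lower
semicontinuous, and
$\psi_\alpha\coloneqq\psi-(\alpha/2)\|\cdot\|^2$ is convex for some $\alpha>0$.
Here $\|\cdot\|$ is the $L^2$-norm.

Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, the sample average
approximation (SAA) of \eqref{eq:problem} is
\begin{align}
\label{eq:saa}
\widehat v_N^*\coloneqq\inf_{u\in L^2(0,1;\R^m)}\widehat g_N(u)+\psi(u),
\qquad \widehat g_N(u)\coloneqq\frac1N\sum_{i=1}^N T(u,\xi^i).
\end{align}
Criticality for \eqref{eq:problem} is measured by
\[
\chi(u)\coloneqq\|u-\prox_{\psi_\alpha}(u-\nabla g(u)-\alpha u)\|.
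\]
Replacing $g$ by $\widehat g_N$ defines $\widehat\chi_N$. The SAA critical
points are the zeros of $\widehat\chi_N$ in $U\coloneqq\mathrm{dom}(\psi)$.

\subsection{Contributions}

For $u_0\in U$, let
\[
\sigma(u_0)^2\coloneqq\E[(T(u_0,\xi)-g(u_0))^2],\qquad
\tau(u_0)^2\coloneqq\E[\|\nabla T(u_0,\xi)-\nabla g(u_0)\|^2].
\]
The main results of Melnikov and Milz \cite[Thms.\ 6.1 and 7.1]{MM} hold under
the boundedness and smoothness assumptions recalled in
Section~\ref{sec:assumptions}. They state that for all $N\in\mathbb N$, all
measurable SAA critical points $u_N^*$, and all $u_0$ in a certain compact
subset of $U$,
\begin{align}
\label{eq:MM-values}
\E[|\widehat v_N^*-v^*|]
&\le\frac{\sigma(u_0)}{\sqrt N}+\frac{16\sqrt3\,L_T'}{\sqrt N}
\bigg[\Big(\frac{\varrho\,m^{3/2}rR}{\alpha}\Big)^{1/2}+r\bigg],\\
\label{eq:MM-critical}
\E[\chi(u_N^*)]
&\le\frac{\tau(u_0)}{\sqrt N}+\frac{16\sqrt3\,L}{\sqrt N}
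\bigg[\Big(\frac{\varrho\,m^{3/2}rR}{\alpha}\Big)^{1/2}+r\bigg].
\end{align}
Here $r$ bounds the controls, $L_T'$ and $R$ are given in
\eqref{eq:constants}, $L$ is a common Lipschitz constant of the mappings
$\nabla T(\cdot,\xi)$ on $U$, and $\varrho$ is an absolute covering constant.
Under the same assumptions, we do the following.

\begin{enumerate}[wide,label=\textbf{(\alph*)}]
\item We prove \eqref{eq:MM-values} and \eqref{eq:MM-critical} without
compactness, covering numbers, chaining, or tail estimates. Since the gradient
has a time derivative, both $T$ and $\nabla T$, the latter tested against
feasible directions, are Lipschitz continuous in a weak norm of the control.
This norm is dominated by $h\mapsto\E|\ip{Y}{h}|$ for a random cosine series
$Y$ with $\E\|Y\|^2<\infty$. Each sample can therefore be replaced by a copy of
the \emph{linear} functional $2\ip{Y}{\cdot}$, and the supremum of a linear
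functional is bounded by the Cauchy--Schwarz inequality. This gives both rates
$N^{-1/2}$ for every $\alpha$. Two short uses of strong convexity give the
stated constants when $\alpha$ is large.

\item The proof improves the bounds. The factor $\varrho\,m^{3/2}$ becomes $m$,
and $\alpha$ becomes $\max\{\alpha,\alpha_0\}$, where $\alpha_0>0$ is explicit
and independent of $\alpha$ and $N$
(Theorems~\ref{thm:values} and~\ref{thm:critical}).
\end{enumerate}

\subsection{Related work}

The proof in \cite{MM} places all critical points in the proximal image of a
Sobolev ball. It combines the entropy estimates of Birman and Solomjak
\cite{BS} with a Hilbert space-valued chaining bound, which rests on an
exponential moment inequality of Pinelis and Sakhanenko \cite{PS}. We neither
use nor reprove that chaining bound. We keep from \cite{MM} the idea of
differentiating the adjoint representation of the gradient in time.

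Later analyses also use entropy. Aronna, Machado, and Sierra Fonseca \cite{AMS}
obtain the rate for optimal values of Tikhonov-regularized problems whose costs
have square integrable Lipschitz constants. For twice differentiable data, they
also show that the Hessian of the averaged cost is Hilbert--Schmidt. Closest to
our viewpoint are Javeed and Milz \cite{JM}. They show that the terminal loss
is Lipschitz continuous in the time-integrated control and deduce limit
theorems for optimal values without a regularizer. The use of a weak norm for
optimal values is thus already in their work. Milz and Walter \cite{MW} assume
a weak-norm Lipschitz condition on the gradient and bound a gap functional by
covering numbers, without strong convexity.

Our two probabilistic devices come from learning theory, and we prove both in
full. Lemma~\ref{lem:replacement} is symmetrization combined with the argument
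behind Maurer's vector contraction inequality \cite{Maurer}, which extends a
proof of Meir and Zhang \cite{MZ}. Foster, Sekhari, and Sridharan \cite{FSS}
applied Maurer's inequality to the uniform convergence of gradients of
composite losses. The leave-one-out computation in Section~\ref{sec:critical}
follows Devroye and Wagner \cite{DW} and Bousquet and Elisseeff \cite{BE}. Liu
and Tong \cite{LT} use stability to obtain entropy-free SAA bounds for convex
problems.

\subsection{Manuscript overview}

Sections~\ref{sec:notation} and~\ref{sec:assumptions} fix notation and
hypotheses. Section~\ref{sec:gradient} contains the deterministic estimates.
The two rates are proved in Sections~\ref{sec:values} and~\ref{sec:critical},
using a uniform expectation bound that is proved in
Appendix~\ref{sec:uniform}.

\section{Notation}
\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and the induced operator norms. The
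space $H_d\coloneqq L^2(0,1;\R^d)$ has inner product $\ip{\cdot}{\cdot}$ and
norm $\|\cdot\|$, and we identify $H_m\times H_m$ with $H_{2m}$. For
$0<a\le b$, let $W_{a,b}$ be the set of absolutely continuous $w\in H_d$ with
$\|w\|\le a$ and $\|\dot w\|\le b$. The dimension $d$ will be clear from the
context. Our weak norm is
\[
\|h\|_{a,b}\coloneqq\sup_{w\in W_{a,b}}\ip{w}{h}\le a\|h\|.
\]
By the mean value theorem, a function on a convex set whose gradients lie in
$W_{a,b}$ is $1$-Lipschitz for $\|\cdot\|_{a,b}$. If $w,w'\in W_{a,b}$, then
$(w,w')/\sqrt2\in W_{a,b}$. Hence
\begin{align}
\label{eq:pair}
\|h\|_{a,b}+\|h'\|_{a,b}\le\sqrt2\,\|(h,h')\|_{a,b}.
\end{align}
For a proper, lower semicontinuous, convex function $\varphi$, we have
$u=\prox_\varphi(z)$ if and only if $z-u\in\partial\varphi(u)$. Since
$\partial\varphi$ is monotone,
\begin{align}
\label{eq:firm}
\|\prox_\varphi(z')-\prox_\varphi(z)\|^2
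\le\ip{z'-z}{\prox_\varphi(z')-\prox_\varphi(z)}.
\end{align}

\section{Assumptions on optimal control problem}
\label{sec:assumptions}

The following hypotheses are those of \cite[sect.\ 3]{MM}, where $r$ is called
$r_\psi$. As there, $g$ is understood to be finite on $U$, and $\widehat v_N^*$
to be measurable.

\begin{assumption}
\label{ass:controls}
For some $r\in(0,\infty)$, each $u\in U$ satisfies $\|u\|_{L^\infty}\le r$.
\end{assumption}

\begin{assumption}
\label{ass:states}
There is a compact, convex set $X_0\subset\R^n$ containing $0$ such that
\eqref{eq:ode} has a solution with values in $X_0$ whenever $\xi\in\Xi$ and
$\|u\|_{L^\infty}<2r$.
\end{assumption}

\begin{assumption}
\label{ass:data}
The mappings $f_0$, $f_1$, and $F$ are continuously differentiable in $x$, and
their derivatives at points of $X_0$ are measurable in $\xi$. There are
$L_f,L_F'\in(0,\infty)$ such that, for every $\xi\in\Xi$:
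\begin{enumerate}[nosep]
\item on an open neighborhood of $X_0$, the mappings $f_0$, $f_1$, $D_xf_0$,
$D_xf_1$ are $L_f$-Lipschitz, and $F$, $D_xF$ are $L_F'$-Lipschitz;
\item $|f_0(0,\xi)|$, $|f_1(x,\xi)|$, and $|D_xf_1(x,\xi)|$ are at most $L_f$
for $x\in X_0$.
\end{enumerate}
\end{assumption}

Let $V_0$ be a bound on $|x_0(\cdot)|$. The constants of \cite{MM} are
\begin{align}
\label{eq:constants}
\begin{aligned}
L_f'&\coloneqq L_f\sqrt{(1+2r)^2+1},\qquad
L_T'\coloneqq\sqrt2\,L_F'(L_f'+1)\e^{L_f'+1},\\
R&\coloneqq L_f'(1+L_F')\e^{L_f'}
\Big(1+L_f'\big[(1+2r+V_0)\e^{L_f'}+2r+2\big]\Big).
\end{aligned}
\end{align}
We also use
\[
\ell\coloneqq L_f(1+r),\qquad M\coloneqq L_fL_F'\e^{\ell}.
\]
Since $(1+2r)^2+1\ge2(1+r)^2$, we have $L_f'\ge\sqrt2\,\ell$. In particular,
$M\le\min\{L_T',R\}$.

Put $f(x,u,\xi)\coloneqq f_0(x,\xi)+f_1(x,\xi)u$. From control theory we need
only the standard facts that give meaning to $\chi$. The function
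$T(\cdot,\xi)$ is Gateaux differentiable on $U$, relative to the set
$\{\|u\|_{L^\infty}<2r\}$, and with $x=x^u(\cdot,\xi)$,
\begin{align}
\label{eq:adjoint}
\nabla T(u,\xi)=f_1(x,\xi)^\top p,\qquad
\dot p=-D_xf(x,u,\xi)^\top p,\qquad p(1)=\nabla_xF(x(1),\xi);
\end{align}
see \cite[Cor.\ 5.6.9]{Polak}. Both $T$ and $\nabla T$ are measurable in $\xi$
\cite{PRG}, and $\nabla g(u)=\E[\nabla T(u,\xi)]$ by dominated convergence.

\section{Gradient regularity via state and adjoint increments}
\label{sec:gradient}

We first bound the gradient and its increments, together with their time
derivatives.

\begin{theorem}
\label{thm:gradient}
If Assumptions~\ref{ass:controls}--\ref{ass:data} hold, then for all $u,v\in U$
and $\xi\in\Xi$,
\[
\nabla T(u,\xi)\in W_{M,R}
\qquad\text{and}\qquad
\nabla T(v,\xi)-\nabla T(u,\xi)\in\|v-u\|\,W_{R/r,R/r}.
\]
\end{theorem}

\begin{proof}
We fix $\xi$ and omit it. On $X_0\times\{|u|\le r\}$, we have
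$|f|\le\ell(1+|x|)$ and $|D_xf|\le\ell$, and both $f$ and $D_xf$ are
$\ell$-Lipschitz in $x$ and $L_f$-Lipschitz in $u$. Let $A\coloneqq D_xf(x,u)$
along the trajectory, and let $c\coloneqq\ell(2+V_0)$. Gronwall's inequality
gives $1+|x(t)|\le(1+V_0)\e^{\ell t}$ and
\[
|\dot x(t)|+|A(t)|\le c\,\e^{\ell t},\qquad
|p(t)|\le q(t)\coloneqq L_F'\e^{\ell(1-t)}.
\]
By \eqref{eq:adjoint}, the gradient $w=f_1(x)^\top p$ is absolutely continuous,
with
\[
\dot w=B^\top p,\qquad B\coloneqq D_xf_1(x)\dot x-Af_1(x),\qquad
|B(t)|\le L_f\,c\,\e^{\ell t}.
\]
Since $L_f\e^{\ell t}q(t)=M$, we obtain $|w|\le M$ and $|\dot w|\le cM\le R$.
This is the first assertion.

Let $\delta$ denote the change of a quantity when $u$ is replaced by $v$, and
put $\eta\coloneqq L_f\e^\ell\|\delta u\|$. Both $|\delta\dot x|$ and
$|\delta A|$ are at most $\beta\coloneqq\ell|\delta x|+L_f|\delta u|$.
Gronwall's inequality gives
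$|\delta x(t)|\le L_f\e^{\ell t}\|\delta u\|\le\eta$. Hence
$\int_0^1\beta\,\mathrm dt\le\eta$ and $\|\beta\|\le(\ell+1)\eta$. Moreover,
$|\delta\dot p|\le\ell|\delta p|+\beta q$ and $|\delta p(1)|\le L_F'\eta$, so
\[
|\delta p(t)|\le\eta q(t)+\int_t^1\e^{\ell(s-t)}\beta(s)q(s)\,\mathrm ds
\le2\eta q(t).
\]
Expanding differences of products, we find
\[
|\delta B|\le L_f(c\,\e^{\ell t}\eta+2\beta),\qquad
|\delta w|\le3M\eta,\qquad
|\delta\dot w|\le M(3c\eta+2\beta).
\]
As $2\ell\le c$, both $\|\delta w\|$ and $\|\delta\dot w\|$ are at most
$4(1+c)M\eta=K\|\delta u\|$, where $K\coloneqq4(1+c)L_f^2L_F'\e^{2\ell}$.

It remains to check that $K\le R/r$. We have $4rL_f^2\le\ell^2$ and
$1+c\le(1+2\ell)(1+V_0)\le2\e^{0.8\ell}(1+V_0)$. With $L_f'\ge\sqrt2\,\ell$,
this yields
\[
rK\le2\ell^2\e^{2.8\ell}L_F'(1+V_0)\le(L_f')^2\e^{2L_f'}L_F'(1+V_0)\le R.
\qedhere
\]
\end{proof}

In particular, $R/r$ is a Lipschitz constant of each $\nabla T(\cdot,\xi)$ on
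$U$. The next lemma uses the symmetry of second differences to move the weak
norm from the test direction to the control. Let
\[
\mathcal D\coloneqq\{\lambda(y-z)\colon\lambda\ge0,\ y,z\in U\}.
\]

\begin{lemma}
\label{lem:symmetry}
Let Assumptions~\ref{ass:controls}--\ref{ass:data} hold, let $L\in(0,R/r]$ be a
Lipschitz constant of each $\nabla T(\cdot,\xi)$ on $U$, and write
$\|\cdot\|_*\coloneqq\|\cdot\|_{L,R/r}$. Then for all $u,v\in U$ and
$\xi\in\Xi$:
\begin{enumerate}[nosep]
\item $|\ip{\nabla T(v,\xi)-\nabla T(u,\xi)}{h}|\le\|v-u\|\,\|h\|_*$ for
$h\in H_m$;
\item $|\ip{\nabla T(v,\xi)-\nabla T(u,\xi)}{h}|\le\|v-u\|_*\,\|h\|$ for
$h\in\mathcal D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Theorem~\ref{thm:gradient}, we have
$\nabla T(v,\xi)-\nabla T(u,\xi)\in\|v-u\|W_{L,R/r}$.

(b) We may assume $h=y-z$ with $y,z\in U$. For $\varepsilon\in(0,1)$ and
$u\in U$, let
\[
Q_\varepsilon(u)\coloneqq\varepsilon^{-1}
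\big[T((1-\varepsilon)u+\varepsilon y,\xi)
-T((1-\varepsilon)u+\varepsilon z,\xi)\big].
\]
The two arguments of $T$ lie in $U$ and differ by $\varepsilon h$. The
inclusion just stated gives $\nabla Q_\varepsilon(u)\in\|h\|W_{L,R/r}$, so
$Q_\varepsilon$ is $\|h\|$-Lipschitz for $\|\cdot\|_*$. The same holds for its
pointwise limit as $\varepsilon\to0$, which is $\ip{\nabla T(\cdot,\xi)}{h}$.
\end{proof}

\section{Convergence rates of optimal values}
\label{sec:values}

The rate for optimal values needs only the first assertion of
Theorem~\ref{thm:gradient} and the uniform bound of Theorem~\ref{thm:uniform}.

\begin{theorem}
\label{thm:values}
If Assumptions~\ref{ass:controls}--\ref{ass:data} hold, then for all $u_0\in U$
and $N\in\mathbb N$,
\[
\E[|\widehat v_N^*-v^*|]\le\frac{\sigma(u_0)}{\sqrt N}+\frac{M}{\sqrt N}
\bigg[13\Big(\frac{mrR}{\max\{\alpha,2M/r\}}\Big)^{1/2}+2r\bigg].
\]
\end{theorem}

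\begin{proof}
Let $\bar u$ be the minimizer of $\psi$, so that
$\psi(u)\ge\psi(\bar u)+(\alpha/2)\|u-\bar u\|^2$. Since $g$ and $\widehat g_N$
are $M$-Lipschitz on $U$, a control outside
$S\coloneqq\{u\in U\colon\|u-\bar u\|\le2M/\alpha\}$ is worse than $\bar u$ in
both \eqref{eq:problem} and \eqref{eq:saa}. With
$\mathcal E\coloneqq\widehat g_N-g$, it follows that
\[
|\widehat v_N^*-v^*|\le\sup_S|\mathcal E|
\le|\mathcal E(\bar u)|+\sup_S\,[\mathcal E-\mathcal E(\bar u)]
+\sup_S\,[\mathcal E(\bar u)-\mathcal E].
\]
The first term has mean at most
$\sigma(\bar u)/\sqrt N\le(\sigma(u_0)+2rM)/\sqrt N$.

The set $S$ lies in a ball of radius $\rho\coloneqq\min\{r,2M/\alpha\}$. By
Theorem~\ref{thm:gradient}, the functions $\pm[T(\cdot,\xi)-T(\bar u,\xi)]$ are
$1$-Lipschitz for $\|\cdot\|_{M,R}$. Hence Theorem~\ref{thm:uniform} bounds the
mean of each of the last two terms by $\rho\sqrt{6\pi mMR/N}$. Finally,
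$\rho^2\le r\rho=2rM/\max\{\alpha,2M/r\}$ and $\sqrt{48\pi}\le13$.
\end{proof}

\section{Convergence rates for criticality measures}
\label{sec:critical}

For critical points we apply the same scalar bound, now to pairs consisting of
a control and a direction.

\begin{theorem}
\label{thm:critical}
Let Assumptions~\ref{ass:controls}--\ref{ass:data} hold, and let $L>0$ be any
common Lipschitz constant of the mappings $\nabla T(\cdot,\xi)$ on $U$. Let
$N\in\mathbb N$, and let $u_N^*$ be a $U$-valued random element with
$\widehat\chi_N(u_N^*)=0$. Then for all $u_0\in U$,
\[
\E[\chi(u_N^*)]\le\frac{\tau(u_0)}{\sqrt N}+\frac{L}{\sqrt N}
\bigg[16\sqrt3\Big(\frac{mrR}{\max\{\alpha,2L\}}\Big)^{1/2}+4r\bigg].
\]
\end{theorem}

\begin{proof}
The bound increases with $L$, so by Theorem~\ref{thm:gradient} we may assume
$L\le R/r$. Define
\[
G(u,\xi)\coloneqq\nabla T(u,\xi)-\nabla T(u_0,\xi)-\nabla g(u)+\nabla g(u_0),
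\qquad
\widehat G_N(u)\coloneqq\frac1N\sum_{i=1}^NG(u,\xi^i).
\]
Let $u^+\coloneqq\prox_{\psi_\alpha}(u_N^*-\nabla g(u_N^*)-\alpha u_N^*)\in U$.
Since $\widehat\chi_N(u_N^*)=0$, inequality \eqref{eq:firm} gives
\[
\chi(u_N^*)^2=\|u^+-u_N^*\|^2
\le\ip{\nabla\widehat g_N(u_N^*)-\nabla g(u_N^*)}{u^+-u_N^*}.
\]
Therefore
\[
\chi(u_N^*)\le\|\nabla\widehat g_N(u_0)-\nabla g(u_0)\|+\Delta,\qquad
\Delta\coloneqq\sup_{h\in\mathcal D,\ \|h\|\le1}\ip{\widehat G_N(u_N^*)}{h}.
\]
The first term has second moment $\tau(u_0)^2/N$. It remains to bound
$\E[\Delta]$.

\emph{Step 1: a bound for every $\alpha$.}
The set $S\coloneqq U\times\{h\in\mathcal D\colon\|h\|\le2r\}\subset H_{2m}$
lies in a ball of radius $\sqrt5\,r$. For $(u,h)\in S$, let
\[
\phi(u,h,\xi)\coloneqq(2r)^{-1}\ip{\nabla T(u,\xi)-\nabla T(u_0,\xi)}{h}.
\]
Changing first $u$ and then $h$, we deduce from Lemma~\ref{lem:symmetry} and
\eqref{eq:pair} that
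\[
|\phi(u,h,\xi)-\phi(u',h',\xi)|\le\|u-u'\|_*+\|h-h'\|_*
\le\sqrt2\,\|(u-u',h-h')\|_*.
\]
Theorem~\ref{thm:uniform}, applied to $\phi/\sqrt2$ with $d=2m$, $a=L$, and
$b=R/r$, yields
\[
\E[\Delta]\le\E\Big[\sup_{(u,h)\in S}(2r)^{-1}\ip{\widehat G_N(u)}{h}\Big]
\le\sqrt{120\pi\,mLrR/N}.
\]
Since $120\pi\le384=(16\sqrt3)^2/2$, this proves the theorem for $\alpha\le2L$.

\emph{Step 2: a better constant for $\alpha>2L$.}
The mapping $P(w)\coloneqq\prox_{\psi_\alpha/\alpha}(-w/\alpha)$ from $H_m$ to
$U$ is $(1/\alpha)$-Lipschitz. Let
$\widehat w\coloneqq\nabla\widehat g_N(u_N^*)$. Criticality means
$-\widehat w-\alpha u_N^*\in\partial\psi_\alpha(u_N^*)$, that is,
$u_N^*=P(\widehat w)$. For $1\le i\le N$, the mapping
\[
w\mapsto\frac1N\sum_{j\ne i}\nabla T(P(w),\xi^j)
\]
is a $(1/2)$-contraction of $H_m$ that moves $\widehat w$ by at most $M/N$. Its
fixed point $w_i$ is thus within $2M/N$ of $\widehat w$, and
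$u^{(i)}\coloneqq P(w_i)$ satisfies $\|u_N^*-u^{(i)}\|\le2M/(\alpha N)$. As the
limit of the iterates started at $0$, the point $w_i$ is a measurable function
of $(\xi^j)_{j\ne i}$. Integrating over $\xi^i$ first, we get
\[
\E\ip{G(u^{(i)},\xi^i)}{G(u^{(i)},\xi^j)}=0\qquad\text{for }j\ne i.
\]
Each $G(\cdot,\xi)$ is $2L$-Lipschitz and bounded by $4Lr$ on $U$. Replacing
$u^{(i)}$ by $u_N^*$ therefore changes this inner product by at most
$16L^2r\cdot2M/(\alpha N)$. Expanding the square gives
\[
\E[\Delta^2]\le\E[\|\widehat G_N(u_N^*)\|^2]
\le\frac{16L^2r^2}{N}+\frac{32L^2rM}{\alpha N}.
\]
Taking square roots and using $M\le R$ completes the proof.
\end{proof}

\begin{remark}
Theorems~\ref{thm:values} and~\ref{thm:critical} imply \eqref{eq:MM-values} and
\eqref{eq:MM-critical} term by term, because $M\le L_T'$, $m\le m^{3/2}$, and
$\varrho\ge1$. To see the last inequality, recall that $\varrho$ is chosen in
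\cite{MM} so that, for each $\nu>0$, the unit ball of $W^{1,2}(0,1;\R^m)$ has a
$\nu$-net in $H_m$ with at most $2^{\varrho m^{3/2}/\nu}$ points. For $m=1$ and
$\nu<1$, the constant functions $\pm1$ require two points, so $\varrho\ge\nu$.
\end{remark}

\section{Discussion}

Melnikov and Milz ask whether their rates depend optimally on $\alpha$
\cite[sect.\ 9]{MM}. For small $\alpha$ they do not. With the constants in
Section~\ref{sec:assumptions} and the variances held fixed, our bounds stay
bounded as $\alpha\to0$, whereas \eqref{eq:MM-values} and
\eqref{eq:MM-critical} grow like $\alpha^{-1/2}$. The Monte Carlo rate comes
from the smoothing in time by the dynamics, through the convergence of
$\sum_kk^{-2}$ in Lemma~\ref{lem:series}. Strong convexity only improves the
constants. We do not claim that our constants are optimal.

\appendix
\section{Uniform expectation bounds via contraction}
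\label{sec:uniform}

This appendix is independent of the control problem.

\begin{theorem}
\label{thm:uniform}
Let $0<a\le b$, and let $S$ be a nonempty subset of a closed ball of radius
$\rho$ in $H_d$. Let $\phi\colon S\times\Xi\to\R$ be integrable in $\xi$ for
each $s\in S$, and $1$-Lipschitz for $\|\cdot\|_{a,b}$ in $s$ for each
$\xi\in\Xi$. Put $\bar\phi(s,\xi)\coloneqq\phi(s,\xi)-\E[\phi(s,\xi)]$. Then
for all $N\in\mathbb N$,
\[
\E\bigg[\sup_{s\in S}\frac1N\sum_{i=1}^N\bar\phi(s,\xi^i)\bigg]
\le\rho\sqrt{\frac{6\pi dab}{N}}.
\]
\end{theorem}

The proof uses two lemmas. The first dominates the weak norm by a random linear
functional.

\begin{lemma}
\label{lem:series}
For $0<a\le b$, there is a symmetric random element $Y$ of $H_d$ such that
$\E\|Y\|^2\le(3\pi/2)dab$ and $\|h\|_{a,b}\le\E|\ip{Y}{h}|$ for all $h\in H_d$.
\end{lemma}

\begin{proof}
Let $h_k\in\R^d$ be the coefficients of $h$ in the orthonormal basis $e_0=1$,
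$e_k(t)=\sqrt2\cos(k\pi t)$ of $L^2(0,1)$. Put
$\lambda_k\coloneqq(a^{-2}+\pi^2k^2b^{-2})^{-1}$. Comparison with an integral
gives $\sum_{k\ge0}\lambda_k\le a^2+ab/2\le3ab/2$.

For $w\in W_{a,b}$, integration by parts gives
$\int_0^1\dot w(t)\sqrt2\sin(k\pi t)\,\mathrm dt=-k\pi w_k$. By Bessel's
inequality,
$\sum_k|w_k|^2/\lambda_k\le\|w\|^2/a^2+\|\dot w\|^2/b^2\le2$. The
Cauchy--Schwarz inequality now yields
\begin{align}
\label{eq:ellipsoid}
\|h\|_{a,b}\le\Big(2\sum_{k\ge0}\lambda_k|h_k|^2\Big)^{1/2}.
\end{align}
Let $Y\coloneqq\sum_{k\ge0}\sqrt{\pi\lambda_k}\,\gamma_ke_k$, where the
$\gamma_k$ are independent standard normal vectors in $\R^d$. Then
$\E\|Y\|^2=\pi d\sum_k\lambda_k$. The variable $\ip{Y}{h}$ is centered normal
with variance $\pi\sum_k\lambda_k|h_k|^2$, so $\E|\ip{Y}{h}|$ equals the
right-hand side of \eqref{eq:ellipsoid}.
\end{proof}

The second lemma replaces one sample by this functional.

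\begin{lemma}[{cf.\ \cite{Maurer,MZ}}]
\label{lem:replacement}
In the setting of Theorem~\ref{thm:uniform}, let $S$ be finite, and let $Y$ be
as in Lemma~\ref{lem:series}. Then for every $\theta\colon S\to\R$,
\[
\E\max_{s}\,[\theta(s)+\bar\phi(s,\xi)]\le\E\max_{s}\,[\theta(s)+2\ip{Y}{s}].
\]
\end{lemma}

\begin{proof}
Let $Z$ be an integrable random function on $S$ with the same law as $-Z$.
Averaging the maxima of $\theta+Z$ and $\theta-Z$ gives
\begin{align}
\label{eq:two-points}
\E\max_s\,[\theta(s)+Z(s)]
=\tfrac12\,\E\max_{s,s'}\,\big[\theta(s)+\theta(s')+|Z(s)-Z(s')|\big],
\end{align}
where the absolute value may be inserted because $s$ and $s'$ can be exchanged.
Take $Z(s)\coloneqq\phi(s,\xi)-\phi(s,\xi')$, with $\xi'$ an independent copy
of $\xi$. Then $|Z(s)-Z(s')|\le2\|s-s'\|_{a,b}\le2\E|\ip{Y}{s-s'}|$. Using
Jensen's inequality, then \eqref{eq:two-points}, and then Jensen's inequality
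again,
\begin{align*}
\E\max_s\,[\theta(s)+\bar\phi(s,\xi)]
&\le\E\max_s\,[\theta(s)+Z(s)]\\
&\le\tfrac12\max_{s,s'}\,\big[\theta(s)+\theta(s')+2\E|\ip{Y}{s-s'}|\big]\\
&\le\tfrac12\,\E\max_{s,s'}\,\big[\theta(s)+\theta(s')+2|\ip{Y}{s-s'}|\big].
\end{align*}
By \eqref{eq:two-points} for the random function $2\ip{Y}{\cdot}$, the last
expression equals $\E\max_s\,[\theta(s)+2\ip{Y}{s}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The set $S$ is separable and $\bar\phi(\cdot,\xi)$ is continuous. By monotone
convergence, we may assume that $S$ is finite. Let $Y^1,\dots,Y^N$ be
independent copies of $Y$, independent of the sample. For $i=1,\dots,N$ in
turn, we condition on all summands but the $i$th and use
Lemma~\ref{lem:replacement} to replace $\bar\phi(s,\xi^i)$ by $2\ip{Y^i}{s}$.
If $s_0$ is the center of the ball, then, as the $Y^i$ have mean zero,
\begin{align*}
\E\max_s\sum_{i=1}^N\bar\phi(s,\xi^i)
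&\le2\,\E\max_s\Big\langle\sum_{i=1}^NY^i,\,s-s_0\Big\rangle\\
&\le2\rho\sqrt{N\,\E\|Y\|^2}\le\rho\sqrt{6\pi dabN}.\qedhere
\end{align*}
\end{proof}

\end{document}
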